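# How Far Always-Accept Can Be from Optimal in Multi-size Parcel Lockers with Poisson Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case performance of the always-accept (AA) policy in the multi-size locker model of Suárez, Deza and Raviv (2026), which has stationary Poisson arrivals, free relocation, and a common pickup probability $p$. Their experiments place AA within a fraction of a percent of optimal. We determine how much of this can hold as a general guarantee. For fixed $p$ and rejection penalties that differ by a factor of at most $\kappa$, the worst ratio of the AA cost to the optimal cost is
$$\kappa\exp\Bigl(-2\sqrt{\ln\tfrac1{1-p}\,\ln\kappa}\Bigr),$$
up to factors that depend only on $p$. Two sizes attain this order. We then consider unit load, where the offered occupancy of each size equals its number of lockers. There the worst ratio is at most an absolute constant, whatever the number of sizes, capacities, penalties, and pickup probability. Instances with slow pickup, many sizes, and steep penalties show that this constant is at least $\pi/2$. For every fixed $p$, the relative gap also stays bounded away from zero in growing three-size systems at unit load, provided the two smallest penalties are close enough.

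## 1 Introduction

A parcel locker bank has compartments of several sizes, and a parcel fits any compartment at least as large as itself. The simplest way to operate it is to load each day's parcels from largest to smallest and refuse only those that do not fit. This always-accept (AA) policy needs no forecast, but it may give away space that a more valuable parcel needs later. This paper asks how large the resulting loss can be.

Suárez, Deza and Raviv (2026) formulate the problem as an average-cost Markov decision process. They give sufficient conditions for AA optimality, which were replaced in their December 2026 revision, and a tail-pooled lower bound on the optimal cost. The revision also bounds the gap of a given instance by one Bellman sweep. In their 270 three- and four-size instances, the largest relative gap is about 0.1%. In the scaling experiment of their July version, the largest gap falls from 0.17% to 0.0014% as capacity grows fivefold. These results leave open how large the gap can be outside the tested grids, and whether it always vanishes with scale.

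Worst-case guarantees for greedy allocation usually concern collected reward under adversarial arrivals. Baek and Wang (2023) prove a tight ratio of $(1+p)/2$ for matching with geometric usage times. Ahmadi-Javid and Mohammadi (2026) find optimal competitive ratios for nested locker sizes that are not reused. Reward guarantees do not bound the ratio of rejection costs, because the optimal rejection cost can be a tiny part of the offered reward.

The loss-network literature is closer to our stochastic assumptions. It covers reservation on a single resource (Hunt and Laws, 1997), preferred classes under batch arrivals (Örmeci and Burnetas, 2005), and repacking (Jonckheere and Leskelä, 2007). Uncontrolled networks in continuous time have a product form (Kelly, 1991), which gives square-root losses for a fixed network at critical load (Hunt and Kelly, 1989). We use that product form in one example. Our upper bounds need other tools, since they concern batch replenishment and are uniform in the number of sizes.

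Our contributions are as follows. Write $g^{AA}$ and $g^*$ for the AA cost and the optimal cost.

- For arbitrary Poisson rates and fixed $p$, we determine the worst value of $g^{AA}/g^*$ as a function of the penalty ratio, up to constant factors (Theorems 1 and 2).
- At unit load, the relative gap can exceed 57% (Theorem 3). For every fixed $p$, it need not vanish under proportional scaling (Theorem 4).
- At unit load, $g^{AA}/g^*$ is at most an absolute constant (Theorem 5). We do not determine the best such constant.

The examples lie outside the grids of Suárez et al. and do not conflict with their computations.

The proof of Theorem 5 bounds rejections by the random fluctuation inside a staircase in the size–time plane. This reduction is in the spirit of Shor's (1986) analysis of online bin packing. For $B$ random points, maximizing over all staircases gives order $\sqrt B(\log B)^{3/4}$ (Shor, 1986; Leighton and Shor, 1989). We avoid a logarithmic factor by showing that the staircase generated by AA has a short description at every scale. Chaining with the information content of a random index appears in Asadi, Abbe and Verdú (2018).

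Section 2 defines the model. Section 3 treats arbitrary loads. Sections 4 and 5 give the lower and upper bounds at unit load, and Section 6 concludes.

## 2 The Multi-size Locker-Admission Problem

### 2.1 Model and Policies

There are $b_i$ lockers of size $i$, for $i=1,\dots,n$ in increasing order of size. In each cycle, $A_i\sim\mathrm{Pois}(\lambda_i)$ parcels of size $i$ arrive, independently across sizes and cycles. We assume $\lambda\ne0$. Rejecting a size-$i$ parcel costs $\pi_i$, where $0<\pi_1<\dots<\pi_n$. An unsubscripted $\pi$ is the circle constant. After replenishment, each stored parcel is collected independently with probability $p\in(0,1)$.

We call the sizes $j,\dots,n$ *tail $j$*. Table 1 lists the notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $r=1-p$ | Probability that a parcel stays another cycle |
| $x_i,\ y_i$ | Stored size-$i$ parcels before and after replenishment |
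| $B_j,\ \Lambda_j,\ \bar A_j,\ X_j,\ Y_j$ | Sums of $b_i,\ \lambda_i,\ A_i,\ x_i,\ y_i$ over tail $j$ |
| $\Delta_j=\pi_j-\pi_{j-1}$ | Penalty increment, with $\pi_0=0$ |
| $R_j^\mu$ | Steady-state rejections per cycle from tail $j$ under policy $\mu$ |

Relocation is free, so $y$ is feasible exactly when $Y_j\le B_j$ for all $j$. A tail is *full* when its constraint holds with equality.

Given $x$ and arrivals $a$, a policy selects a feasible $y$ with $x\le y\le x+a$. It must admit an arrival whenever a locker of that parcel's own size is vacant after relocation. When $x\le b$, this requirement reads $y_i\ge\min\{x_i+a_i,b_i\}$. Our examples respect the requirement, and our upper bounds do not use it.

The bank empties in one cycle with probability at least $p^{B_1}$. Hence each stationary policy has a unique steady state, and some stationary policy is optimal. The cost of a stationary policy $\mu$ is
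$$g^\mu=\sum_{j=1}^n\Delta_jR_j^\mu. \tag{1}$$

AA scans the arrivals in decreasing order of size and rejects a parcel exactly when some tail containing it is full. The *no-spillover* policy NS makes only the mandatory admissions. An instance has *unit load* if $\lambda_i=pb_i$ for every $i$.

### 2.2 Comparison with an Unlimited Bank

We use the standard infinite-server coupling. Give every arriving parcel a geometric pickup time, whether or not it is admitted, and call it *live* until that time. Let $N_j$ count the live parcels of tail $j$ just after the arrivals. In steady state, the live counts of the individual sizes are independent Poisson variables with means $\lambda_i/p$.

Define
$$F_j=\min_{m\le j}(B_m-X_m).$$
No policy can admit more than $F_j$ parcels of tail $j$ in the current cycle.

**Lemma 1.**

(a) *Every stationary policy satisfies $R_j^\mu=p\,\mathbb E[N_j-Y_j]\ge p\,\mathbb E\max_{m\ge j}(N_m-B_m)^+$.*

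(b) *In each cycle, AA rejects at most $\max_{m\ge j}(N_m-B_m)^++(\bar A_j-F_j)^+$ parcels of tail $j$.*

(c) *Given the history up to the previous replenishment, $F_j$ stochastically dominates $\mathrm{Bin}(B_j,p)$.*

*Proof.* (a) Flow balance gives $\Lambda_j-R_j^\mu=p\,\mathbb EY_j$, and $\Lambda_j=p\,\mathbb EN_j$. The difference $N_j-Y_j$ counts the live rejected parcels of tail $j$. It is therefore nonnegative and at least $N_m-Y_m\ge N_m-B_m$ for $m\ge j$.

(b) If AA rejects a parcel of tail $j$, let $k\ge j$ be the smallest size of such a parcel. Some tail $m\le k$ is full once size $k$ has been processed. If $m\ge j$, all the rejections in question lie in tail $m$, so there are at most $N_m-B_m$. If $m<j$, AA has admitted $B_m-X_m\ge F_j$ parcels of tail $j$.

(c) Mark each locker independently with probability $p$, and let a mark on an occupied locker mean a pickup. Parcels of tail $m$ occupy lockers of size at least $m$. Thus, for every $m\le j$, the quantity $B_m-X_m$ is at least the number of marked lockers of size at least $j$. ∎

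For an integer $B\ge1$, the bound $B!\le e\sqrt B(B/e)^B$ gives
$$\mathbb E(\mathrm{Pois}(B)-B)^+=B\Pr(\mathrm{Pois}(B)=B)\ge\sqrt B/e. \tag{2}$$

## 3 Worst-Case Ratio for Arbitrary Loads

For $\kappa>1$, let $\Gamma_p(\kappa)$ be the supremum of $g^{AA}/g^*$ over all numbers of sizes, capacities, arrival rates, and penalties with $\pi_n/\pi_1\le\kappa$. Put
$$\alpha=\ln(1/r),\qquad \ell=\ln\kappa,\qquad \theta=e^{-2\sqrt{\alpha\ell}}.$$

### 3.1 A Two-size Lower Bound

**Theorem 1.** *For every $p\in(0,1)$ and $\kappa>1$, there is a two-size instance with penalties $(1,\kappa)$ and*
$$\frac{g^{AA}}{g^*}\ge\frac{pr^2}{4e}\,\kappa\theta .$$

*Proof.* Let $m=\lceil\sqrt{\ell/\alpha}\,\rceil+1$, and take
$$b=(1,m-1),\qquad \lambda_1=m,\qquad \lambda_2=\frac{pm}{e}\,\kappa^{-1/m}.$$
A Poisson variable with integer mean $m$ has median $m$, so AA fills the bank with probability at least $1/2$. With probability $r^m$ no parcel is then collected, and the whole next batch is rejected. Hence $g^{AA}\ge\kappa\lambda_2r^m/2$.

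Under NS, the rejection rate of large parcels is at most
$$\mathbb E(N_2-m+1)^+\le\mathbb E\binom{N_2}{m}=\frac{(\lambda_2/p)^m}{m!}\le\frac1\kappa .$$
Thus $g^*\le m+1\le2m$, and
$$\frac{g^{AA}}{g^*}\ge\frac p{4e}\,\kappa\,e^{-\ell/m-\alpha m}.$$
Finally, $\ell/m+\alpha m\le2\sqrt{\alpha\ell}+2\alpha$. ∎

*Remark 1.* A ratio of $\kappa^{1-o(1)}$ does not require large lockers to outnumber small ones. With $b=(m-1,m-1)$ and $\lambda_1=2m$, the same calculation gives a ratio of order at least $\kappa e^{-3\sqrt{\alpha\ell}}$.

### 3.2 A Matching Upper Bound

In this subsection, constants $C$ and the meaning of "large $\kappa$" depend only on $p$. We first compare the overflow of one batch with the overflow of the unlimited bank.

**Lemma 2.** *Let $A\sim\mathrm{Pois}(\Lambda)$ and $D\sim\mathrm{Bin}(B,p)$ be independent, and set*
$$u=\mathbb E(A-D)^+,\qquad q=\Pr(A>D),\qquad v=\mathbb E(\mathrm{Pois}(\Lambda/p)-B)^+.$$
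*For large $\kappa$, every pair $(B,\Lambda)$ satisfies at least one of*
$$\text{(i) } u\le\kappa\theta\,v,\qquad \text{(ii) } q\le\theta,\qquad \text{(iii) } u\le C\sqrt\ell\,\theta .$$

*Proof.* Note that $\kappa\theta=\kappa^{1-o(1)}$. If $B=0$ or $\Lambda=0$, then (i) holds. Otherwise write $\Lambda=p\rho B$. The mean and variance of $A-D$ give
$$u\le(\rho-1)^+B+\sqrt{(\rho+1)B}. \tag{3}$$
If $\rho\ge1$, then $v\ge\max\{(\rho-1)B,\sqrt B/e\}$ by (2). So (3) gives $u\le6v$, and (i) holds.

Now let $\rho<1$. Markov's inequality applied to $\rho^{-(A-D)/2}$ gives $\Pr(A\ge D)\le e^{-B\chi}$, where
$$\chi=-\ln(r+p\sqrt\rho)-p(\sqrt\rho-\rho)\ \ge\ \max\Bigl\{p(1-\sqrt\rho)^2,\ \alpha-\frac{2\sqrt\rho}{r}\Bigr\}.$$
Since $u\le\mathbb E[A\mathbf 1_{A>D}]=\Lambda\Pr(A\ge D)$, we obtain
$$q\le e^{-B\chi},\qquad u\le\rho Be^{-B\chi}. \tag{4}$$
Put $\rho_0=(r\alpha/4)^2<1$.

*Case $\rho_0\le\rho<1$.* If (ii) fails, then (4) gives $B(1-\sqrt\rho)^2\le C\sqrt\ell$. Let $\zeta=(\mathrm{Pois}(B)-B)^+$ and $I=\rho-1-\ln\rho$. A change of Poisson mean, followed by Jensen's inequality under the size-biased law of $\zeta$, gives
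$$v=e^{-BI}\,\mathbb E[\zeta\rho^\zeta]\ge e^{-BI}\,(\mathbb E\zeta)\,\rho^{\mathbb E\zeta^2/\mathbb E\zeta}\ge\frac{\sqrt B}{e}\,e^{-BI}\rho^{e\sqrt B}.$$
On $[\rho_0,1]$ we have $I\le C(1-\sqrt\rho)^2$ and $\ln(1/\rho)\le C(1-\sqrt\rho)$. Hence $v\ge\sqrt B\,e^{-C\sqrt\ell}$. By (3), $u\le\sqrt{2B}$, so (i) holds.

*Case $\rho<\rho_0$.* Here $\chi\ge\alpha/2$. If $B\ge5\sqrt{\ell/\alpha}$, then $q\le\theta$ by (4). Assume therefore that $B<5\sqrt{\ell/\alpha}$ and that (i) fails. We have $u\le\rho B$ and
$$v\ge\Pr(\mathrm{Pois}(\rho B)=B+1)\ge\frac{\rho^{B+1}}{2e\sqrt B}.$$
It follows that $\rho^B<2eB^{3/2}/(\kappa\theta)$, and so $\rho\le6(\kappa\theta)^{-1/B}$. In particular $\rho\le e^{-\sqrt\ell/C}$, which makes $2B\sqrt\rho/r\le1$ for large $\kappa$. Now (4) gives
$$u\le6eB\exp\Bigl(-\frac{\ln(\kappa\theta)}B-\alpha B\Bigr)\le6eB\exp\bigl(-2\sqrt{\alpha\ln(\kappa\theta)}\bigr).$$
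Since $\sqrt{\ln(\kappa\theta)}\ge\sqrt\ell-2\sqrt\alpha$, this is (iii). ∎

**Theorem 2.** *For every $p\in(0,1)$ there is a constant $C_p$ such that $\Gamma_p(\kappa)\le C_p\,\kappa\theta$ for all $\kappa>1$.*

*Proof.* The function $\Gamma_p$ is nondecreasing and $\kappa\theta\ge r$, so it suffices to treat large $\kappa$.

Run AA and an optimal policy $\mu$ on the same parcels with the same pickup times. The joint system regenerates when no parcel is live, and we observe it in steady state. Let $Z$ be the number of parcels that $\mu$ has rejected and that are live just after the previous replenishment. By Lemma 1(a),
$$\mathbb EZ=R_1^\mu/p\le g^*/(p\pi_1). \tag{5}$$

Fix $j$, and let $F_j$ refer to the AA system. For integers $z\ge0$, let $G(z)$ be the conditional expectation of $(\bar A_j-F_j-z)^+$ given the joint history up to the previous replenishment.

Each parcel stored by AA is either stored by $\mu$ or counted in $Z$. Hence $F_j^\mu\le F_j+Z$. Together with Lemma 1(a,b), this gives
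$$R_j^\mu\ge\mathbb EG(Z),\qquad R_j^{AA}\le R_j^\mu/p+\mathbb EG(0). \tag{6}$$

Apply Lemma 2 to $(B_j,\Lambda_j)$. By Lemma 1(c), $G(0)\le u$ and $G(0)\le G(z)+qz$. In case (i), Lemma 1(a) gives $G(0)\le\kappa\theta R_j^\mu/p$. In cases (ii) and (iii), we claim that
$$G(0)\le\sqrt\kappa\,G(z)+C\theta z\qquad\text{for all }z\ge0. \tag{7}$$

This is immediate in case (ii). In case (iii), it is immediate if $z=0$ or $z\ge\frac15\sqrt{\ell/\alpha}$. It also holds if $\Lambda_j\le\theta$, because $G(0)\le\Lambda_j$.

In the remaining situation, split $\bar A_j=P+A'$ into independent Poisson variables with $\mathbb EP=\theta$. Let $G'$ be the conditional expectation of $(A'-F_j)^+$. Then
$$G(0)\le\theta+G',\qquad G(z)\ge\Pr(P=z)\,G'.$$
For $1\le z<\frac15\sqrt{\ell/\alpha}$ we have $\Pr(P=z)\ge e^{-1}(\theta/z)^z\ge\kappa^{-2/5-o(1)}\ge\kappa^{-1/2}$. This proves (7).

Take $z=Z$ in (7) and use (6). In all three cases,
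$$R_j^{AA}\le C\kappa\theta\,R_j^\mu+C\theta\,\mathbb EZ.$$
Multiply by $\Delta_j$ and sum. Since $\sum_j\Delta_j=\pi_n\le\kappa\pi_1$, equations (1) and (5) give $g^{AA}\le C\kappa\theta\,g^*$. ∎

## 4 Lower Bounds at Unit Load

The example in Theorem 1 overloads the small lockers and leaves large parcels rare. We now show that a gap remains when capacity matches demand for every size.

### 4.1 Slow Pickup

**Theorem 3.** *The supremum of $g^{AA}/g^*$ over unit-load instances, with the number of sizes, capacities, penalties, and $p$ unrestricted, is at least $\pi/2$.*

*Proof.* Fix positive integers $B$ and $H$. Take $n=HB+1$ and $b=(1,\dots,1,B)$, with $\pi_n=1$ and $\pi_i=i\varepsilon$ for $i<n$. We have $g^*\le g^{NS}$, and $g^{AA}/g^{NS}\to R_n^{AA}/R_n^{NS}$ as $\varepsilon\to0$. By flow balance, $R_n^\mu=p\,\mathbb E[B-y_n]$ for either policy.

Next let $p\to0$. The transition matrix of $y$ under AA is $I+pQ+O(p^2)$. The generator $Q$ adds a size-$i$ parcel at rate $b_i$ when this is feasible, and removes one at rate $y_i$. It is irreducible and reversible with respect to the weights $\prod_ib_i^{y_i}/y_i!$. The steady state therefore converges to the law of independent $\mathrm{Pois}(b_i)$ variables conditioned on feasibility. Likewise, under NS, $y_n$ converges in law to $\mathrm{Pois}(B)$ conditioned to be at most $B$.

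Let $(U_k)$ be a random walk from zero with steps $1-\mathrm{Pois}(1)$. Before conditioning, the slacks $B_j-Y_j$ for $j=n,\dots,1$ are distributed as $U_B,\dots,U_{(H+1)B}$. Thus
$$\lim_{p\to0}\frac{R_n^{AA}}{R_n^{NS}}=\frac{\mathbb E[U_B\mid U_k\ge0\text{ for }B\le k\le(H+1)B]}{\mathbb E[U_B\mid U_B\ge0]}.$$

Let $\xi$ be standard normal with distribution function $\Phi$. Put $f_H(x)=(2\Phi(x/\sqrt H)-1)^+$, the probability that Brownian motion started at $x$ stays positive for time $H$. The variables $U_B/\sqrt B$ are bounded in $L^2$. By Donsker's theorem, as $B\to\infty$ the ratio tends to
$$\frac{\mathbb E[\xi f_H(\xi)]/\mathbb E[f_H(\xi)]}{\sqrt{2/\pi}}.$$
As $H\to\infty$, $\sqrt Hf_H(x)$ increases to $\sqrt{2/\pi}\,x^+$. The numerator therefore tends to $\mathbb E(\xi^+)^2/\mathbb E\xi^+=\sqrt{\pi/2}$. ∎

### 4.2 Fixed Pickup Probability and Growing Capacity

The next example uses the proportional scaling of Suárez et al. The improving policy occasionally gives a large locker to a small parcel rather than a medium one, because the small parcel is easier to relocate.

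**Theorem 4.** *Fix $p\in(0,1)$ and a vector $\beta$ of three positive integers. There is $\eta>0$ such that, for any fixed penalties with $\pi_2\le(1+\eta)\pi_1$, the unit-load instances with $b=\sigma\beta$ satisfy*
$$\liminf_{\sigma\to\infty}g^{AA}/g^*>1.$$

*Proof.* Lemma 1(b,c) gives $g^{AA}=O(\sqrt\sigma)$. It suffices to find a policy that saves $\Omega(\sqrt\sigma)$.

*A reference chain.* We use the preemptive recursion of Suárez et al., only as a reference chain. Define $y^P(x,a)$ by
$$y_3=\min\{x_3+a_3,B_3\},\quad y_2=\min\{x_2+a_2,B_2-y_3\},\quad y_1=\min\{x_1+a_1,B_1-y_2-y_3\}.$$
It agrees with AA when $x\le b$. Under any policy, $x_i$ is dominated by $\mathrm{Pois}(rb_i)$, so $x\le b$ fails with probability $e^{-\Omega(\sigma)}$.

Let $w(y)=p\sum_i\pi_iy_i$, and let $\bar w$ be its stationary mean in the reference chain. Let $h(y)=\sum_{t\ge0}(\mathbb E_yw(y(t))-\bar w)$ be the bias of that chain. Every stationary policy has $g^\mu=\sum_i\pi_i\lambda_i-\mathbb E_\mu w(y)$. Averaging the Poisson equation for $h$ over the steady state of $\mu$ gives
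$$g^\mu=\sum_i\pi_i\lambda_i-\bar w-\mathbb E_\mu\bigl[h(\mu(x,A))-h(y^P(x,A))\bigr]. \tag{8}$$

Couple two copies of the reference chain with common arrivals, and match parcels of equal size so that they leave together. The expected absolute differences $d_i(t)$ of their size-$i$ counts satisfy $d_i(t)\le rd_i(t-1)+\sum_{k>i}d_k(t)$. Summing over $t$ shows that the range of $h$ is $O(\sigma)$. Hence the event $x\not\le b$ contributes $o(1)$ to (8).

*The value of a swap.* Let $M=\lceil\sqrt\sigma\rceil$, and let $e_i$ be the unit vectors. Start the two copies at $y$ and $y'=y+e_1-e_2$, where $|y_i-b_i|\le2M$ for all $i$. Let the two unmatched parcels leave together.

By the recursion, the difference between the copies is always $e_1-e_2$, $e_1$, or $0$. It equals $e_1-e_2$ at time $t$ with probability at most $r^t$. It equals $e_1$ at time one if the unmatched parcels stay and
$$x_1'+a_1\le b_1,\qquad x_2'+a_2\ge b_2,\qquad x_3'+a_3\ge b_3.$$
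By the central limit theorem, this has probability at least some $c=c(p,\beta)>0$ for large $\sigma$. With $\eta=pc/2$, we get
$$h(y')-h(y)\ge pc\,\pi_1-(\pi_2-\pi_1)\ge\eta\pi_1. \tag{9}$$

*The improving policy.* Let $\mathcal G$ be the event that $x\le b$ and
$$x_1+a_1\ge b_1+M,\qquad x_2+a_2\ge b_2+2M,\qquad b_3-2M\le x_3+a_3\le b_3-M.$$
On $\mathcal G$, AA selects $y=(b_1,B_2-y_3,y_3)$ with $y_3=x_3+a_3$. Let $\mu$ select $y+M(e_1-e_2)$ on $\mathcal G$ and follow AA otherwise. This is admissible, since it keeps at least $b_2$ medium parcels. Applying (9) $M$ times in (8) gives
$$g^\mu\le g^{AA}-\eta\pi_1M\Pr\nolimits_\mu(\mathcal G)+o(1).$$

In particular $g^\mu=O(\sqrt\sigma)$. By Lemma 1(a), the stored counts are then within $O(\sqrt\sigma)$ of the live counts in mean, so $\mathbb E_\mu\|y-b\|_1=O(\sqrt\sigma)$. Thus $\|y-b\|_1\le C\sqrt\sigma$ with probability at least $1/2$, for some $C$ independent of $\sigma$. From any such $y$, the central limit theorem bounds the probability of $\mathcal G$ in the next cycle away from zero. The saving is therefore $\Omega(\sqrt\sigma)$. ∎

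## 5 A Universal Upper Bound at Unit Load

**Theorem 5.** *There is an absolute constant $C$ such that every unit-load instance satisfies*
$$\frac pe\sum_j\Delta_j\sqrt{B_j}\ \le\ g^*\ \le\ g^{AA}\ \le\ Cp\sum_j\Delta_j\sqrt{B_j}.$$

The first inequality follows from (1), (2), and Lemma 1(a). For the last, we prove that $R_j\le Cp\sqrt{B_j}$ for every $j$, where $R_j=R_j^{AA}$. Sizes with $b_i=0$ have no demand and can be deleted, so the $B_j$ are distinct positive integers.

*Blame* each rejection on one tail that contains the parcel and is full when the parcel is processed. Partition the tails into *blocks* according to the interval $(2^{d-1},2^d]$ that contains their capacity. The *head* of a block is its smallest index $i$. Every tail $m$ in the block has $B_i/2<B_m\le B_i$.

### 5.1 Spillover from Distant Blocks

**Lemma 3.** *If a block has head $i$ with $B_i\ge4B_j$, then the rate of tail-$j$ rejections blamed on it is at most $4(B_j/B_i)R_i$.*

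*Proof.* Give each size-$k$ arrival a uniform position in $(B_{k+1},B_k]$, where $B_{n+1}=0$. A batch is then a Poisson process of rate $p$ on $(0,B_1]$, and AA scans it from left to right.

Let $f(s)$ be the steady-state probability that some tail of the block is full when the scan reaches $s$. The function $f$ is nondecreasing, and the event does not depend on arrivals at or beyond $s$. The rate in question is therefore at most $p\int_0^{B_j}f(s)\,ds\le pB_jf(B_j)$.

A parcel positioned in $(B_j,B_i/2]$ belongs to every tail of the block. Hence $R_i\ge p(B_i/2-B_j)f(B_j)\ge pB_if(B_j)/4$. ∎

### 5.2 Rejections Blamed on One Block

**Lemma 4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the rate $Q$ of all rejections blamed on a block with head $i$ satisfies*
$$Q\le C_\varepsilon\,p\sqrt{B_i}+\varepsilon R_i.$$

*Proof.* Write $B=B_i$ and $s=R_i/(p\sqrt B)$. Fix $H\ge2$, to be chosen in terms of $\varepsilon$. All $O(\cdot)$ constants in this proof are absolute.

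Since $Q\le pB$, we may assume that $B$ exceeds any given function of $H$. In one cycle, at most $\max_{m\ge i}(N_m-B_m)^+$ rejections are blamed on the block. Doob's inequality then gives $Q\le2\sqrt B$, so we may also assume $p\le1/2$.

Let $T$ be the power of two with $1/2<pT\le1$. Then $r^T\ge1/4$. Observe AA in steady state. Let $\omega_k(t)$ count the size-$k$ rejections in cycle $t$, and let $D_k(t)$ count the size-$k$ pickups between replenishments $t-1$ and $t$. Put
$$z_k(t)=b_k-y_k(t),\qquad \xi_k(t)=[A_k(t)-pb_k]-[D_k(t)-py_k(t-1)].$$
Then
$$z_k(t)-rz_k(t-1)=\omega_k(t)-\xi_k(t). \tag{10}$$
Each tail sum $\sum_{k\ge m}z_k(t)$ is nonnegative, and it vanishes when tail $m$ is full. For a set $E\subseteq\{i,\dots,n\}\times\{1,\dots,T\}$, define
$$W(E)=\sum_{(k,t)\in E}r^{T-t}\xi_k(t),\qquad V(E)=p\sum_{(k,t)\in E}\bigl(b_k+y_k(t-1)\bigr).$$

**Step 1: A staircase contains the blamed rejections.** Call $(m,t)$ a *contact* if $m$ is in the block, $1\le t\le T$, and tail $m$ is full after replenishment $t$. Let $\tau_k$ be the last time of a contact with $m\le k$, or zero if there is none. Every rejection blamed on the block in cycles $1,\dots,T$ lies in
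$$S=\{(k,t):k\ge i,\ 1\le t\le\tau_k\}.$$
Summing (10) with weights $r^{T-t}$ gives
$$\sum_{(k,t)\in S}r^{T-t}\omega_k(t)=W(S)+\sum_{k:\tau_k>0}r^{T-\tau_k}z_k(\tau_k)-r^T\sum_{k:\tau_k>0}z_k(0).$$

The sequence $\tau_k$ is nondecreasing, so the last sum is a tail sum and is nonnegative. Split the middle sum into maximal runs $m\le k<m'$ on which $\tau_k$ has a constant value $t$. The pair $(m,t)$ is a contact, so
$$\sum_{m\le k<m'}z_k(t)=-\sum_{k\ge m'}z_k(t)\le0.$$
Hence $TQ/4\le\mathbb EW(S)$, and
$$Q\le8p\,\mathbb EW(S). \tag{11}$$

**Step 2: Contacts occupy few time intervals.** Let $d^*$ be the largest integer with $2^{d^*}\le B/H^2$. For $0\le d\le d^*$, let $t^{(d)}$ be $t$ rounded down to a multiple of $T2^{-d}$. This leaves $t$ unchanged when $T2^{-d}\le1$. Let $\nu_d$ be the number of distinct rounded contact times. We claim that
$$\mathbb E\nu_d\le128\,s\,2^{d/2}. \tag{12}$$

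Put $u=\max\{1,T2^{-d}\}$, and condition on the history up to a contact $(m,t)$. The tail sum of $z$ at $m$ is zero at time $t$ and nonnegative at time $t+u$. By (10), the number of tail-$m$ rejections in the next $u$ cycles is at least the positive part of
$$\sum_{l=1}^ur^{u-l}\sum_{k\ge m}\xi_k(t+l).$$

The pickup terms have conditional mean zero given all arrivals. Let $P$ be the total number of tail-$m$ arrivals in these cycles. It is Poisson with mean $a=puB_m\ge2^{-d}B/4\ge1$. By exchangeability of the cycles, the displayed sum has conditional mean $\bar r(P-a)$ given $P$, where $\bar r\ge1/4$ is the average weight.

Since $\mathbb E(P-a)^2=a$ and $\mathbb E(P-a)^4\le4a^2$, Hölder's inequality gives $\mathbb E(P-a)^+\ge\sqrt a/4$. By Jensen's inequality, the expected number of these rejections is at least $\sqrt{2^{-d}B}/32$.

Apply this at the first contact for each rounded time, which is a stopping time. The resulting stretches of $u$ cycles lie in $\{1,\dots,2T\}$ and cover each cycle at most twice. Thus
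$$\mathbb E\nu_d\,\sqrt{2^{-d}B}/32\le4TR_i\le4s\sqrt B,$$
which proves (12).

**Step 3: Approximating the staircase.** For $d<d^*$, group the indices $m\ge i$ by the value of $\lceil2^dB_m/B\rceil$. Let $m^{(d)}$ be the largest index in the group of $m$, and put $m^{(d^*)}=m$. Define
$$S_d=\bigcup_{\text{contacts }(m,t)}\{m^{(d)},\dots,n\}\times\{1,\dots,t^{(d)}\},\qquad S_{-1}=\emptyset.$$
The roundings are monotone and nested, so $S_{d-1}\subseteq S_d\subseteq S$.

For each rounded contact time, record that time and the smallest rounded index occurring with it. This list of $\nu_d$ pairs determines both $S_d$ and $S_{d-1}$. There are at most $2\cdot8^d$ possible pairs. At level $d^*$ this uses $B\le4^{d^*}$, which holds for large $B$.

Assign a list of $\nu$ pairs the length $(\nu+1)\ln(4\cdot8^d)$. The sum of $e^{-\text{length}}$ over all possible lists is then at most one. By (12), the length $L_d$ of the actual list satisfies
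$$\mathbb EL_d=O\bigl((s+1)(d+1)2^{d/2}\bigr). \tag{13}$$

We also need
$$\mathbb EV(S_d\setminus S_{d-1})\le12\cdot2^{-d}B+d. \tag{14}$$
Let $P_k$ count the size-$k$ parcels that are live at time zero or arrive by time $T$. These are independent Poisson variables with means at most $2b_k$, and $y_k(t)\le P_k$ for $0\le t\le T$. This proves (14) for $d=0$.

For $d\ge1$, pass from $S_d$ to $S_{d-1}$ in two stages.

- Rounding the times removes at most $T2^{-d}$ cycles for each size. This contributes at most $3\cdot2^{-d}B$ to $\mathbb EV$.
- Rounding the indices then removes, in each cycle, sizes from a single level-$(d-1)$ group, and never that group's largest index.

The removable sizes of one group have total capacity below $2^{1-d}B$. The second stage therefore contributes at most $2^{1-d}B$ plus the maximum of at most $2^{d-1}$ Poisson variables, each with mean at most $2^{2-d}B$. The inequality $\mathbb E\max_lZ_l\le\ln\sum_l\mathbb Ee^{Z_l}$ bounds the mean of this maximum by $d+7\cdot2^{-d}B$. This proves (14).

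**Step 4: Summing over scales.** For $\gamma>0$, put $\psi(\gamma)=e^\gamma-1-\gamma$. Apply the Poisson and binomial moment generating functions one cycle at a time. For each deterministic set $E$, this gives
$$\mathbb E\exp\bigl(\gamma W(E)-\psi(\gamma)V(E)\bigr)\le1.$$
Sum this over all possible lists with weights $e^{-\text{length}}$, keep the term of the actual list, and apply Jensen's inequality. Since $\psi(\gamma)/\gamma\le e^\gamma-1$, we obtain
$$\mathbb EW(S_d\setminus S_{d-1})\le(e^\gamma-1)\,\mathbb EV(S_d\setminus S_{d-1})+\mathbb EL_d/\gamma. \tag{15}$$

Use $\gamma_d=\ln(1+H2^{3d/4}/\sqrt B)$ at level $d$. By (14) and $2^d\le B$, the first terms in (15) sum to at most
$$H\sqrt B\sum_{d\ge0}(12+d)2^{-d/4}=O(H\sqrt B).$$

For the second terms, we show that
$$\sum_{d=0}^{d^*}\frac{(d+1)2^{d/2}}{\gamma_d}=O(\sqrt B/H). \tag{16}$$
For the levels with $2^d\le B^{5/6}$, use $1/\ln(1+x)\le1+1/x$. They contribute $O(B^{5/12}\ln B+\sqrt B/H)$, which is $O(\sqrt B/H)$ for large $B$. For the other levels, $\gamma_d\ge\frac18\ln B$, so $(d+1)/\gamma_d=O(1)$. They contribute $O(2^{d^*/2})=O(\sqrt B/H)$.

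Combining (13), (15), and (16) gives
$$\mathbb EW(S_{d^*})\le O(H\sqrt B)+O\bigl((s+1)\sqrt B/H\bigr).$$

It remains to bound the contribution of $S\setminus S_{d^*}$. This set is contained in
$$E=\{(k,t):k\ge i,\ t\le T,\ 0<t-\tau_k^{(d^*)}<T2^{-d^*}\},$$
which is determined by the last list. Let $A(E)$ count the arrivals in $E$. Since $\xi_k(t)\le A_k(t)+py_k(t-1)$, we have $W(S\setminus S_{d^*})\le A(E)+V(E)$.

Each size has at most $T2^{-d^*}$ cycles in $E$, and $2^{-d^*}B\le2H^2$. So $\mathbb EV(E)\le6H^2$. For each fixed list, the arrival count of the corresponding set is Poisson with mean at most $2H^2$. The argument for (15) now gives
$$\gamma_{d^*}\,\mathbb EA(E)\le2H^2(e^{\gamma_{d^*}}-1)+\mathbb EL_{d^*}.$$
For large $B$ we have $\gamma_{d^*}\ge1$ and $e^{\gamma_{d^*}}-1\le HB^{1/4}$. The term $\mathbb EL_{d^*}/\gamma_{d^*}$ is covered by (13) and (16). Altogether,
$$\mathbb EW(S)\le O(H^3\sqrt B)+O(s\sqrt B/H).$$
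By (11), $Q\le O(H^3)\,p\sqrt B+O(1/H)\,R_i$. Choose $H$ so that the last coefficient is at most $\varepsilon$. ∎

### 5.3 Proof of Theorem 5

Let $K=\max_jR_j/(p\sqrt{B_j})$, which is finite. Geometric summation over the block heads $i$ gives, for every $x>0$,
$$\sum_{B_i\le x}\sqrt{B_i}\le5\sqrt x,\qquad\sum_{B_i>x}\frac1{\sqrt{B_i}}\le\frac5{\sqrt x}.$$
Fix $j$. Apply Lemma 4 to the blocks with $B_i\le6400B_j$, and Lemma 3 to the others. This gives
$$\frac{R_j}{p\sqrt{B_j}}\le400(C_\varepsilon+\varepsilon K)+\frac K4.$$
Take $\varepsilon=1/1600$ and maximize over $j$. Then $K\le800C_\varepsilon$, and (1) completes the proof. ∎

*Remark 2.* The tail-pooled bound $\underline J$ of Suárez et al. replaces each $R_j^\mu$ in (1) by the rejection rate of a one-size bank with parameters $(\Lambda_j,B_j)$. Lemma 1(a) applies to that bank too, so Theorem 5 gives $g^{AA}\le eC\underline J$ at unit load.

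No constant below 2 is possible here, even with $g^*$ in place of $g^{AA}$. Take $b=(1,\dots,1)$ and let all penalties tend to one. In that limit, as $n\to\infty$,
$$g^*\ge p\,\mathbb E\max_m(N_m-B_m)^+\sim p\sqrt{2n/\pi},\qquad \underline J\le\mathbb E(N_1-n)^+\sim\sqrt{n/(2\pi)}.$$
Now let $p\to1$.

## 6 Conclusion

Under stationary Poisson demand and a fixed pickup probability, the best general guarantee for AA grows almost linearly in the penalty ratio. Theorems 1 and 2 give its exact order, and adding sizes beyond two does not change that order.

At unit load, the guarantee becomes independent of penalties, capacities, pickup speed, and the number of sizes. It cannot be reduced below $\pi/2$, and proportional growth does not always remove the gap.

The constant in Theorem 5 is large and has not been optimized. Its best value remains open, as do the dependence of $\Gamma_p(\kappa)$ on $p$ and the corresponding guarantees for age-dependent pickup.
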